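# Simple Versus Cumulative Regret in Gaussian Process Bandits with a Hidden Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian process bandits with a Matérn kernel, finding a good point and collecting high reward along the way have the same minimax rate. We ask whether this survives when the objective has the form $g(Ax)$ for an unknown $k\times d$ matrix $A$. It holds on every convex domain when the smoothness is $\nu\le1$, and on the ball for every $\nu$. It fails for every $\nu>1$ and $k\ge2$. We construct an explicit convex body on which simple regret decays as if the subspace were known, while cumulative regret grows as if there were almost $\nu-1$ additional dimensions. A matching upper bound for nearly polyhedral bodies shows that the excess $\nu-1$ is sharp in that class as $d\to\infty$. We also prove that the ball is the hardest convex domain for simple regret, but not for cumulative regret.

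## 1 Introduction

A standard way to make Bayesian optimization feasible in high dimensions is to assume that the objective depends on only a few linear combinations of its inputs. Djolonga, Krause and Cevher [1] gave regret bounds for this model under noise, using two simplifications that look harmless. They take the domain to be a ball without loss of generality, and they obtain simple regret by dividing cumulative regret by the horizon.

We ask whether these simplifications lose anything. When the subspace is known, neither affects the exponent. When it is hidden, we show that the second is lossless on the ball but can lose a power of the horizon on other convex bodies. For very smooth kernels in high dimension, the simple regret suggests a cumulative regret near $T^{1/2}$, while the truth is near $T^{2/3}$.

**Previous work.** For a Matérn kernel in $k$ known dimensions, the minimax simple and average regret are both $T^{-\nu/(2\nu+k)}$ up to logarithms [2, 3, 4]. Treating $g(Ax)$ as a general Hölder function replaces $k$ by $d$ [5]. The bounds of [1, 6] need a quantitative identifiability condition on the gradients. Without one, a bump can be hidden in a cap of the ball [7, 8], an idea that our lower bounds use. Other work on ridge bandits assumes a known link [9], a convex link [10], or externally supplied contexts [11].

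The closest phenomenon we know is due to Hao, Lattimore and Wang [12]. In sparse linear bandits, informative but costly actions force regret $T^{2/3}$ while the horizon is small relative to the dimension. Our separation persists as $T\to\infty$ on one fixed body.

Our algorithm adapts information-directed sampling [13], and we pass from priors to worst-case bounds as in [14]. The geometric estimates are related to economic cap coverings [15] and to the bounds on Hilbert volume by simplex counts in [16]. Comparing two ridge functions around a parallelogram is a classical device [17].

Our contributions are the following.

- We separate simple and cumulative regret on an explicit convex body, and determine the size of the gap there as $d\to\infty$.
- We prove that there is no gap when $\nu\le1$ or when the domain is a ball.
- We prove that the ball is extremal among convex bodies for simple regret, and that this fails for cumulative regret.

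## 2 Background and Problem Statement

**Goal.** Let $D\subset\mathbb R^d$ be a convex body. In round $t\le T$ the learner queries $x_t\in D$ and observes $f(x_t)$ plus independent standard Gaussian noise. It then recommends a point $\hat x\in D$. The minimax cumulative and simple regrets are

$$R_T(D)=\inf\sup_{f\in\mathcal F}\mathbb E\sum_{t\le T}\big(\max_Df-f(x_t)\big),\qquad S_T(D)=\inf\sup_{f\in\mathcal F}\mathbb E\big(\max_Df-f(\hat x)\big),$$

with infima over randomized algorithms. We score a recommendation, where [1] scores the best query, because noise hides which query was best. Recommending a random query gives $S_T\le R_T/T$.

**Smooth functions on a hidden subspace.** Fix $1\le k<d$ and put $n=d-k$. Let $\mathcal H$ be the RKHS of the unit-variance Matérn-$\nu$ kernel on $\mathbb R^k$. Its squared norm is equivalent to $\int|\hat g(\omega)|^2(1+|\omega|^2)^{\nu+k/2}d\omega$. We take

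$$\mathcal F=\{x\mapsto g(Ax):\ \|g\|_{\mathcal H}\le1,\ AA^T=I_k\}.$$

All these functions satisfy $|f|\le1$. For $\nu>2$, those with a full-rank Hessian $\nabla^2g(0)$, as assumed in [1], are uniformly dense in $\mathcal F$. Imposing that condition without a quantitative lower bound therefore changes neither minimax value.

**Regret dimensions.** Write $e_s(T)=T^{-\nu/(2\nu+s)}$, the optimal rate in $s$ known dimensions. Define

$$\dim_S D=\inf\{s\ge0:S_T=O(e_s(T))\},\qquad \dim_R D=\inf\{s\ge0:R_T=O(Te_s(T))\}.$$

Exploring for $Te_{s+\nu}(T)$ rounds and then committing gives the second inequality in

$$\dim_SD\le\dim_RD\le\dim_SD+\nu.\tag{1}$$

**Conventions.** After a translation, $B(0,r)\subset D\subset B(0,1/r)$ for some $r>0$. Positive constants $c,C$ depend only on $d$, $k$, $r$ and the kernel. The notation $O^*$ also hides powers of logarithms. The scale $h$ is always small enough, and $L=\log(1/h)$. Finally,

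$$s_*=\max\{k,\ (d+k)/2-1\}.$$

## 3 The Subspace-Conditioned Sampling Algorithm

A *random objective* is a finitely supported random element $F$ of $\mathcal F$, given together with its matrix. We associate with it

$$\bar f=\mathbb EF,\quad M=\max_D\bar f,\quad \Delta(x)=M-\bar f(x),\quad V(x)=\operatorname{Var}F(x),\quad \Gamma=\mathbb E\max_DF-M.$$

The expected regret of playing $x$ against $F$ is $\Gamma+\Delta(x)$.

**Discretization.** The unit ball of $\mathcal H$ is uniformly Hölder continuous. Hence $\mathcal F$ has a finite $T^{-2}$-net $\mathcal F_0\subset\mathcal F$, in the supremum norm on $D$, that uses at most $T^C$ matrices. Label each $f\in\mathcal F_0$ by $Z=(A,x^\circ)$, where $x^\circ$ is a $1/T$-optimal point from a fixed set of size at most $T^C$.

**Conditioning on the subspace.** The algorithm seeks information only about $Z$, which has entropy $O(\log T)$. Since $Z$ determines $A$ and the unit ball of $\mathcal H$ is convex, conditional means given $Z$ remain in $\mathcal F$.

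> **Algorithm 1**
>
> **Require:** a prior on $\mathcal F_0$ and an accuracy $\varepsilon$.
>
> **For** $t=1,\dots,T$:
> 1. Let $F_t=\mathbb E[f\mid\text{history},Z]$, a random objective under the posterior law of $Z$. Compute its $\bar f_t,\Delta_t,V_t,\Gamma_t$.
> 2. For simple regret, query a maximizer of $V_t$.
> 3. For cumulative regret, query a maximizer of $\bar f_t$ if $\Gamma_t<2\varepsilon$, and a maximizer of $V_t/(\Gamma_t+\Delta_t)$ otherwise.
>
> **Recommend** a maximizer of $\bar f_t$ for a uniformly random $t$.

We use this algorithm to bound minimax values and make no claim of computational efficiency.

## 4 Theoretical Analysis

**Overview.** We reduce both regrets to maximal inequalities. Say that $D$ satisfies (S), respectively (R), with parameters $(\varepsilon,N)$ if every random objective obeys, for all $u\ge\varepsilon$,

$$\mathbb P(\max_DF\ge M+u)\le N\max_{x\in D}\frac{V(x)}{u^2},\tag{S}$$

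$$\mathbb P(\max_DF\ge M+u)\le N\max_{x\in D}\frac{V(x)}{u(u+\Delta(x))}.\tag{R}$$

Both hold on a domain with $N$ points. Condition (R) is stronger, since it discounts variance at points that are expensive to query. All proofs are in the appendix.

**Lemma 1** *Let $\varepsilon\in(0,1)$ and $T\ge2$. Condition (S) implies*
$$S_T\le\varepsilon+C\sqrt{N\log T/T}+C/T.$$
*Condition (R) implies*
$$R_T\le2\varepsilon T+C(N/\varepsilon)\log(2/\varepsilon)\log T+C.$$

**Effects of the Domain.** The following class contains all polytopes.

**Definition 2** *Let $D_\tau=\{x:B(x,\tau)\subset D\}$. The body $D$ is nearly polyhedral if, as $\tau\to0$, the set $D_\tau$ can be covered by $O^*(1/\tau)$ simplices contained in $D$. Bounds for such a body may depend on the constants in this covering.*

**Lemma 3** *The following hold with $\varepsilon=CLh^\nu$.*

*(a) Let $s=k$ if $D$ is nearly polyhedral, or let $s=s_*$ for arbitrary $D$. Then (S) holds with $N=O^*(h^{-s})$. If $\nu>1$, then (R) holds with $N=O^*(h^{-(s+\nu-1)})$.*

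*(b) On the unit ball, for every $\nu$, condition (R) holds with $N=O^*(h^{-s_*})$.*

**Regret Bounds.** Let $k\ge2$ and $n\ge2$. Write $x=(y,v,z,\xi)\in\mathbb R^n\times\mathbb R\times\mathbb R^{k-2}\times\mathbb R$, and define

$$D^\circ=\Big\{x\in[-1,1]^d:\ \xi\ge0,\ \ \xi\ge2^{-j(n-2)}\big(2\langle a,y\rangle-|a|^2-v\big)\ \text{ for all integers }j\ge0\text{ and }a\in2^{-j}\mathbb Z^n\Big\}.$$

This body depends on neither $T$ nor $\nu$. Its floor $\{\xi=0\}$ has a round rim, whereas its section at height $\xi>0$ resembles a polytope with $1/\xi$ facets. A bump on the rim is therefore easier to detect from above the floor. If the reward decreases with height, those easier queries are expensive.

**Theorem 4 (The gap)**

*(a) Every nearly polyhedral body has $S_T=O^*(e_k(T))$ and*
$$\dim_SD=k,\qquad \dim_RD\le k+(\nu-1)_+.$$

*(b) The body $D^\circ$ is nearly polyhedral. For every $\nu>0$ and all large $T$,*
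$$R_T(D^\circ)\ge cTe_{s^\circ}(T),\qquad s^\circ=k-1+\Big(1-\frac2n\Big)\min\Big\{\nu,\frac n2\Big\}.$$

As $d\to\infty$, we have $s^\circ\to k+\nu-1$. For $\nu>1$ and $k\ge2$, the supremum of the gap over nearly polyhedral bodies of all dimensions is thus exactly $\nu-1$.

For example, take $d=100$, $k=2$ and $\nu=5/2$, the parameters of an experiment in [1]. Then $TS_T(D^\circ)=O^*(T^{9/14})$, with $9/14\approx0.643$, while $R_T(D^\circ)$ lies between $T^{0.704}$ and $T^{0.706}$ for large $T$.

**Theorem 5 (No gap)**

*(a) If $\nu\le1$, every convex body has $\dim_RD=\dim_SD$.*

*(b) For every $\nu>0$, the unit ball satisfies $ce_{s_*}(T)\le S_T\le R_T/T=O^*(e_{s_*}(T))$ for large $T$.*

For $k\ge2$, the two regret dimensions therefore agree on all convex bodies of all dimensions *if and only if* $\nu\le1$.

**Is the ball the hardest domain?** The answer differs for the two regrets.

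**Theorem 6**

*(a) Uniformly over convex bodies with a given $r$, we have $S_T=O^*(e_{s_*}(T))$. Each such body also has $\dim_RD\le s_*+(\nu-1)_+$.*

*(b) For every integer $\ell\ge1$ there is a $k$ such that, for all large $d$ and all $\nu\ge3d$, infinitely many $T$ satisfy*
$$\sup_{B(0,1/2)\subset D\subset B(0,2)}R_T(D)\ge cTe_{s_*+\ell}(T).$$

## 5 Conclusion

A hidden subspace can leave the rate for finding a near-optimal point unchanged while raising cumulative regret by a power of the horizon. The effect appears exactly when $\nu>1$, and an analysis on the ball cannot detect it.

Our results concern exponents in $T$, and we do not control how the constants depend on $d$. For $\nu>1$ and $k\geq 2$, Theorem 4 and (1) place the largest gap over *all* convex bodies between $\nu-1$ and $\nu$. We have determined it only for nearly polyhedral bodies.

## References

[1] J. Djolonga, A. Krause, V. Cevher. High-dimensional Gaussian process bandits. NIPS, 2013.

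[2] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.

[3] Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.

[4] C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

[5] Y. Liu, Y. Wang, A. Singh. Smooth bandit optimization: generalization to Hölder space. AISTATS, 2021.

[6] H. Tyagi, S. Stich, B. Gärtner. Stochastic continuum armed bandit problem of few linear parameters in high dimensions. arXiv:1312.0232.

[7] M. Fornasier, K. Schnass, J. Vybíral. Learning functions of few arbitrary linear parameters in high dimensions. Found. Comput. Math., 2012.

[8] S. Mayer, T. Ullrich, J. Vybíral. Entropy and sampling numbers of classes of ridge functions. arXiv:1311.2005.

[9] N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.

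[10] T. Lattimore. Minimax regret for bandit convex optimisation of ridge functions. arXiv:2106.00444.

[11] D. Dey, S. Bhore, A. Ghosh. Optimal regret for single index bandits. arXiv:2605.09454.

[12] B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. NeurIPS, 2020.

[13] D. Russo, B. Van Roy. Learning to optimize via information-directed sampling. Operations Research, 2018.

[14] S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.

[15] I. Bárány, D. Larman. Convex bodies, economic cap coverings, random polytopes. Mathematika, 1988.

[16] C. Vernicos, C. Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. Ann. Sci. Éc. Norm. Supér., 2021.

[17] A. Pinkus. *Ridge Functions*. Cambridge University Press, 2015.

[18] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

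[19] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[20] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[21] Z. Hunter, C. Pohoata, J. Verstraete, S. Zhang. Large point-line matchings and small Nikodym sets. arXiv:2601.19879.

## Appendix

## A Effects of the Domain

### A.1 Local Estimates

Put $m=\lfloor\nu\rfloor+1$.

**Lemma 7** *Let $\|g\|_{\mathcal H}\le1$. On any ball of radius $O(h)$, the function $g$ is within $O(h^\nu)$ of a polynomial of degree less than $m$. Its oscillation there is $O(h)$ if $\nu>1$, and $O^*(h^\nu)$ if $\nu\le1$.*

**Proof** Cauchy–Schwarz gives
$$\int_{|\omega|>1/h}|\hat g|\le Ch^\nu,\qquad \int_{|\omega|\le1/h}|\omega|^m|\hat g|\le Ch^{\nu-m}.$$
Apply Taylor's theorem to the low-frequency part. The oscillation bound follows in the same way with $|\omega|$ in place of $|\omega|^m$. $\square$

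These properties pass to members of $\mathcal F$ and to their averages. Since $m$-th differences annihilate the polynomial, for $|a|=O(h)$ we have

$$f(x)=\sum_{j=1}^m(-1)^{j+1}\binom mj f(x+ja)+O(h^\nu).\tag{2}$$

The coefficients in (2) sum to one.

Now let $F,F'$ be independent copies of a random objective, with matrices $A,A'$. Given $\Lambda>0$ and $\theta\in(0,1/2]$, put

$$w=\theta(\Lambda+\Delta),\qquad\beta=\max_DV/w^2,\qquad G=M+\Lambda-F,\qquad G'=M+\Lambda-F'.$$

Call $x\in D$ *good* if $|F-\bar f|\le w$ and $|F'-\bar f|\le w$ at $x$, and *bad* otherwise. Write $a\sim b$ if $a,b>0$ and $|\log(a/b)|\le3\theta$. At a good point, $G\sim G'$ and $G'\ge\Lambda/2$. Let $\mathcal B\subset\mathbb R^d$ be the set of points within distance $h$ of a bad point.

**Lemma 8** *There is a constant $K$ such that $\theta\Lambda\ge Kh^\nu$ implies $\mathbb P(x\in\mathcal B)\le C\beta$ for every $x$. Hence, if $\mu$ is a measure independent of $(F,F')$ with deterministic total mass $|\mu|$, then $\mathbb E\mu(\mathcal B)\le C\beta|\mu|$.*

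**Proof** Let $P_1,\dots,P_q$ be a basis of the polynomials of degree less than $m$, restricted to the compact set $B(x,h)\cap D$. Choose $x_1,\dots,x_q$ in that set to maximize $|\det(P_i(x_j)/w(x_j))|$. By Cramer's rule, every such polynomial satisfies $|P|/w\le\sum_j|P(x_j)|/w(x_j)$ on the set. Lemma 7 then gives

$$\frac{|F-\bar f|}{w}\le\sum_j\frac{|F-\bar f|(x_j)}{w(x_j)}+\frac CK.$$

Take $K\ge2C$ and apply Chebyshev's inequality at each $x_j$. Do the same for $F'$. $\square$

For the following auxiliary randomization, regard $F,F',\mu$ as fixed. Let $U$ be independent and uniform in the unit ball. Call a random point $X\in D$ *spread* if the law of $X+hU$ is at most $C\mu$. If $X$ is bad then $X+hU\in\mathcal B$, so

$$\text{a spread point is bad with probability at most }C\mu(\mathcal B).\tag{3}$$

If $X$ is uniform on an $n$-dimensional convex set of volume $\mathcal V$, then $X+hU$ has density at most $Ch^{-k}/\mathcal V$. Indeed, a ball of radius $h$ meets that set in $n$-volume at most $Ch^n$.

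### A.2 A Measure for Every Convex Body

We use a self-concordant barrier ([18, §2.5], [19, §§4.1–4.2]). This is a convex $C^3$ function $\Phi$ on $\operatorname{int}D$ that tends to infinity at the boundary. Its Hessian $H$ is positive definite. With $\|a\|_x^2=a^TH(x)a$ and some $1\le\vartheta\le Cd$, it satisfies:

- **(B1)** If $\|y-x\|_x<1$, then $y\in\operatorname{int}D$. If $\|y-x\|_x\le1/2$, then $H(x)/4\preceq H(y)\preceq4H(x)$.
- **(B2)** $\nabla\Phi^TH^{-1}\nabla\Phi\le\vartheta$, and $\langle\nabla\Phi(x),y-x\rangle\le\vartheta$ for $y\in D$.
- **(B3)** If $y\in D$ and $\langle\nabla\Phi(x),y-x\rangle\ge0$, then $\|y-x\|_x\le3\vartheta$.

In particular,

$$x\pm a\in D\quad\Longrightarrow\quad\|a\|_x\le3\vartheta.\tag{4}$$

Let $\operatorname{dep}(x)=\operatorname{dist}(x,\partial D)$, and let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $H$. From (B1), (B2) and (4),

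$$\lambda_1\ge c,\qquad\operatorname{dep}^{-2}\le\lambda_d\le C\operatorname{dep}^{-2},\qquad|\nabla\Phi|\le\vartheta/\operatorname{dep}.$$

Define

$$\rho=(\lambda_k\cdots\lambda_{d-1})^{1/2},\qquad d\mu=h^{-k}\rho\,\mathbf 1_{D_h}\,dx.$$

**Lemma 9** *We have $|\mu|=O^*(h^{-s_*})$. If $D$ is nearly polyhedral, then $|\mu|=O^*(h^{-k})$.*

**Proof** The layer $E_\tau=\{\tau\le\operatorname{dep}<2\tau\}$ has volume at most $C\tau$. On it, the map $x\mapsto x+\tau\nabla\Phi(x)$ is injective and has image in $B(0,1/r+\vartheta)$. Its Jacobian satisfies

$$\det(I+\tau H)\ge\tau\lambda_d\cdot\tau^n\rho^2\ge\tau^{n-1}\rho^2/4.$$

Thus $\int_{E_\tau}\rho^2\le C\tau^{1-n}$, and Cauchy–Schwarz gives $\int_{E_\tau}\rho\le C\tau^{1-n/2}$. Summing over the $O(L)$ values $\tau=h,2h,4h,\dots$ proves the first claim.

For the second, note that $\rho\le C\tau\sqrt{\det H}$ on $E_\tau$. Let $\Sigma\subset D$ be a full-dimensional simplex with vertices $v_i$. Let $x\in\Sigma\cap E_\tau$ have barycentric coordinates $\alpha_i$, indexed so that $\alpha_0$ is largest. Both $x\pm\alpha_i(v_i-v_0)$ and $x\pm c\tau(v_i-v_0)$ lie in $D$. By (4) and Hadamard's inequality,

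$$\operatorname{vol}(\Sigma)\sqrt{\det H(x)}\le C\prod_{i=1}^d(\alpha_i+\tau)^{-1}.$$

Integration gives $\int_{\Sigma\cap E_\tau}\sqrt{\det H}\le CL^d$. Summing over $O^*(1/\tau)$ simplices gives $\int_{E_\tau}\rho=O^*(1)$. $\square$

For $x\in\operatorname{int}D$, call the minimizer of $\Phi$ on $(x+\ker A)\cap\operatorname{int}D$ the *$A$-center* of $x$.

**Lemma 10** *Let $y$ be the $A$-center of $x$.*

*(i) $\operatorname{dep}(y)\ge c\operatorname{dep}(x)$ and $\|\cdot\|_y\le C\|\cdot\|_x$.*

*(ii) Suppose $\operatorname{dep}(y)\ge24\vartheta h$. Let $Y$ be uniform on $\{y+b:b\in\ker A,\ \|b\|_y\le1/8\}$. Then $Y+a$ is spread whenever $\|a\|_y\le1/8$.*

**Proof** Since $\nabla\Phi(y)\perp\ker A$, (B3) gives $\|x-y\|_y\le3\vartheta$. By (B1), $y-(x-y)/(6\vartheta)\in D$. So $y$ is a convex combination of $x$ and another point of $D$, with weight $\gamma=1/(6\vartheta+1)$ on $x$. Therefore $x+a\in D$ implies $y+\gamma a\in D$. Together with (B1) and (4), this proves (i).

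For (ii), we first show that

$$\det\big(H(y)|_{\ker A}\big)\le C\rho(y)^2.\tag{5}$$

This is immediate when $\operatorname{dep}(y)$ is bounded below by a constant, since all eigenvalues are then of constant order. Otherwise, let $t_0>1$ satisfy $t_0y\in\partial D$. By (B1), $\frac{d^2}{dt^2}\Phi(ty)\ge(t_0-t)^{-2}$, and by convexity $\operatorname{dep}(y)\ge r(1-1/t_0)$. Integrating over $[0,1]$ gives

$$\langle\nabla\Phi(y),y\rangle\ge r/\operatorname{dep}(y)-C.$$

For small depth, it follows that $|\nabla\Phi(y)|^2\ge c\lambda_d$.

Let $e=\nabla\Phi(y)/|\nabla\Phi(y)|$, and let $\lambda'_1\le\dots\le\lambda'_{d-1}$ be the eigenvalues of the form $H(y)$ restricted to $e^\perp$. By (B2),

$$\lambda'_1\cdots\lambda'_{d-1}=\det H\cdot e^TH^{-1}e\le C\lambda_1\cdots\lambda_{d-1}.$$

Interlacing gives $\lambda'_i\ge\lambda_i$, so $\lambda'_k\cdots\lambda'_{d-1}\le C\rho^2$. Since $\ker A$ is an $n$-dimensional subspace of $e^\perp$, interlacing again proves (5).

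By (4), $\|hU\|_y\le1/8$. Thus $Y+a+hU$ stays within local distance $1/2$ of $y$. There the depth is at least $\operatorname{dep}(y)/2\ge h$, and $\rho$ is comparable to $\rho(y)$. By (5), the density of $Y+a+hU$ is at most $Ch^{-k}\rho(y)$. $\square$

The next lemma upgrades agreement at most points to agreement at every point away from the boundary.

**Lemma 11** *There are constants $c_0,C_0$ such that, if $\mu(\mathcal B)\le c_0$ and $\operatorname{dep}(x)\ge C_0h$, then $G(x),G'(x)>0$ and $|\log(G(x)/G'(x))|\le C\theta L$.*

**Proof** By Lemma 10(i), a large $C_0$ ensures that every center used below has depth at least $24\vartheta h$. By Lemma 10(ii) and (3), there is a good point $x'\in x+\ker A$ with $\operatorname{dep}(x')\ge c\operatorname{dep}(x)$. Hence

$$G(x)=G(x')\sim G'(x').$$

Depth is concave, so every point $p=x+t(x'-x)$ of the segment has depth at least $c\operatorname{dep}(x)$. By (4),

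$$\|x'-x\|_p\le C/\max\{\min(t,1-t),h\}.$$

We can therefore divide the segment into $O(L)$ steps $p\to p+a$, where $a\in\ker A$ and $\|a\|_p$ is at most a small constant.

Fix a step, and let $y'$ be the *$A'$-center* of $p$. Lemma 10(i) gives $\|a\|_{y'}\le1/8$. By Lemma 10(ii) and (3), there is $q\in p+\ker A'$ such that both $q$ and $q+a$ are good. Then

$$G'(p)=G'(q)\sim G(q)=G(q+a)\sim G'(q+a)=G'(p+a).$$

Chaining these comparisons from $x$ to $x'$ proves the lemma. $\square$

**Proof of Lemma 3(a).** Let $\Lambda_0=1$ when proving (S), and $\Lambda_0=h$ when proving (R) with $\nu>1$. Set

$$\Lambda=\max(u,\Lambda_0),\qquad\theta=\frac{c_1u}{\Lambda L},$$

with $c_1$ small. Lemma 8 applies for $u\ge CLh^\nu$.

Let $x^*$ be a maximizer of $F$, chosen as a function of $F$. By Lemma 8, Markov's inequality and Chebyshev's inequality, outside an event of probability $C\beta(1+|\mu|)$ we have both $\mu(\mathcal B)\le c_0$ and

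$$F'(x^*)\le\bar f(x^*)+w(x^*)\le M+\theta\Lambda\le M+u/2.$$

Suppose in addition that $F(x^*)\ge M+u$. The points $x_j=(1-jC_0h/r)x^*$, for $1\le j\le m$, have depth at least $C_0h$. By boundedness or Lemma 7,

$$G(x_j)\le\Lambda+F(x^*)-F(x_j)\le C\Lambda.$$

Lemma 11 now gives $|F-F'|(x_j)\le Cc_1u$. By (2), $|F-F'|(x^*)\le Cc_1u+Ch^\nu<u/2$, a contradiction. Hence

$$\mathbb P(\max_DF\ge M+u)\le C(1+|\mu|)L^2\max_D\frac{V\Lambda^2}{u^2(\Lambda+\Delta)^2}.$$

The last fraction is at most $V/u^2$, which gives (S) by Lemma 9. It is also at most $(\Lambda/u)\,V/(u(u+\Delta))$. When $\Lambda_0=h$ we have $\Lambda/u\le h^{1-\nu}$, which gives (R). $\square$

### A.3 The Ball

The factor $h^{1-\nu}$ above came from moving toward the origin, which can lower the reward by order $h$. On the ball we can instead move along a level set of $F'$.

**Proof of Lemma 3(b).** Take $\Lambda=u$ and let $\theta$ be a small constant. Let $F''$ be a third independent copy, with matrix $A''$. Define

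$$\Omega(\tau,\sigma)=\{x:\ \big||x|-1\big|\le\tau,\ \operatorname{dist}(x,\operatorname{row}A'')\le\sigma\}.$$

For $\tau,\sigma\le16$ this set has volume at most $C\tau\sigma^n$. Now let $\mu$ be $h^{-s_*}$ times the sum of the uniform probability measures on these sets, over dyadic $\tau,\sigma\in[h,16]$. It is independent of $(F,F')$, and $|\mu|\le CL^2h^{-s_*}$. A point $X$ is spread if, for some $\tau,\sigma\in[h,8]$, the point $X+hU$ lies in $\Omega(\tau,\sigma)$ and

$$(\text{its maximal density})\cdot\tau\sigma^n\le Ch^{-s_*}.\tag{6}$$

By sliding along $\ker A$, choose a maximizer $x^*$ of $F$ with $|x^*|=1$. Let $\delta$ and $\delta''$ be its distances to $\operatorname{row}A'$ and $\operatorname{row}A''$. By symmetry, the event

$$\mathcal E=\{F(x^*)\ge M+u,\ \delta''\le\delta\}$$

has probability at least $\frac12\mathbb P(\max_DF\ge M+u)$. We show that $\mathcal E$ forces $\mu(\mathcal B)\ge c$. Lemma 8 then gives $\mathbb P(\mathcal E)\le C\beta|\mu|$, which proves (R).

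*Case $\delta\le\sqrt h$.* The point $x^*$ is bad. It is also spread, since (6) holds with density $Ch^{-d}$, $\tau=h$ and $\sigma=2\sqrt h$. Apply (3).

*Case $\delta>\sqrt h$.* Let $e$ be the normalized projection of $x^*$ onto $\ker A'$. Fix $1\le j\le m$ and put $x=x^*-jhe$. Then $|x|^2\le1-h\delta$. The sections of the ball by $x+\ker A$ and $x+\ker A'$ are $n$-dimensional balls. Their radii are some $\varrho\ge\sqrt{h\delta}$ and $\delta$, respectively.

Let $Y,Y'$ be independent and uniform on these sections, and set

$$X_1=\frac{x+Y}2,\qquad X_2=\frac{Y+Y'}2,\qquad X_3=\frac{x+Y'}2.$$

We check (6), using $\operatorname{dist}(x,\operatorname{row}A'')\le2\delta$.

| Point | Density bound | $\tau$ | $\sigma$ |
|---|---|---|---|
| $X_3$ | $Ch^{-k}\delta^{-n}$ | $1$ | $5\delta$ |
| $X_2$ | $Ch^{-k}\max(\varrho,\delta)^{-n}$ | $1$ | $5\max(\varrho,\delta)$ |
| $X_1$, if $\varrho\ge\delta$ | $Ch^{-k}\varrho^{-n}$ | $1$ | $5\varrho$ |
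| $X_1$, if $\varrho<\delta$ | $Ch^{-k}\varrho^{-n}$ | $\varrho^2+h$ | $5\delta$ |

In the first three rows, the product in (6) is $O(h^{-k})$. In the last row, if $\varrho^2\le h$, it is at most $Ch^{1-k}(\delta/h)^{n/2}\le Ch^{1-k-n/2}$. If $\varrho^2>h$, it is at most $Ch^{-k}\varrho^{2-n}\le Ch^{-k}\max(1,h^{1-n/2})$. So all three points are spread.

If $\mu(\mathcal B)$ were small enough, some realization would make all three good. Then

$$G(x)=G(X_1)\sim G'(X_1)=G'(X_2)\sim G(X_2)=G(X_3)\sim G'(X_3)=G'(x^*),$$

and $G'(x^*)\ge u/2$. This holds for each $j$, so (2) gives $G(x^*)\ge(1-C\theta)u/2-Ch^\nu>0$. That contradicts $\mathcal E$. $\square$

## B Regret Bounds

### B.1 Proof of Lemma 1

For any random objective, $\Gamma\le\int_0^2\mathbb P(\max_DF\ge M+u)\,du$. Under (S), this gives

$$\Gamma\le\varepsilon+2\sqrt{N\max_DV}.\tag{7}$$

Under (R), suppose $\Gamma\ge2\varepsilon$ and put $v=\max_DV/(\Gamma+\Delta)$. Splitting the integral at $\Gamma/2$ gives $\Gamma\le\Gamma/2+2Nv\log(2/\varepsilon)$. Whether or not $\Gamma\ge2\varepsilon$, the query chosen for cumulative regret therefore satisfies

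$$\Gamma+\Delta(x)\le2\varepsilon+(2N/\varepsilon)\log(2/\varepsilon)\,V(x).\tag{8}$$

Write $\mathbb E_t$ and $I_t$ for expectation and mutual information given the history. Since $Z$ determines $x^\circ$,

$$\mathbb E_t\max_Df\le\mathbb E_tF_t(x^\circ)+1/T\le\mathbb E_t\max_DF_t+1/T.$$

The posterior regret of any point $x$ is thus at most $\Gamma_t+\Delta_t(x)+1/T$.

Given the history, the observation $y_t$ is sub-Gaussian with variance proxy $2$. The variational formula for relative entropy gives $V_t(x_t)\le4I_t(Z;y_t)$. By the chain rule, $\sum_t\mathbb EV_t(x_t)\le C\log T$. Averaging (7) and summing (8) proves both bounds for every prior on $\mathcal F_0$.

The risk vectors of randomized algorithms form a bounded convex subset of $\mathbb R^{\mathcal F_0}$, so the minimax theorem gives the same bounds in the worst case over $\mathcal F_0$. Finally, changing $f$ by $T^{-2}$ changes the law of the history by at most $T^{-3/2}$ in total variation. This extends the bounds to $\mathcal F$. $\square$

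Taking $h=T^{-1/(2\nu+s)}$ turns each bound $N=O^*(h^{-s})$ in Lemma 3 into the rate $O^*(e_s(T))$. This proves the upper bounds in Theorems 4(a), 5(b) and 6(a). The only exceptions are the bounds on $\dim_R$ for $\nu\le1$ in 4(a) and 6(a), which follow from Theorem 5(a).

### B.2 A Lower Bound with Query Costs

**Lemma 12** *Let $\max_Df_0=0$. Let $(A,p)$ be random with $AA^T=I$, $p\in D$ and $f_0(p)=0$. Suppose that for each realization, $f_0=g_0(A\,\cdot)$ on $D$ for some $\|g_0\|_{\mathcal H}\le1/2$. Suppose also that $N\ge8$ and*

$$\mathbb P\big(|A(x-p)|<h\big)\le\frac{1+h^{-\nu}|f_0(x)|}{N}\qquad\text{for all }x\in D.\tag{9}$$

*Then $R_T\ge cTh^\nu$ for $T\le Nh^{-2\nu}$. If $f_0=0$, then also $S_T\ge ch^\nu$.*

**Proof** Fix a smooth $\psi$ supported in the open unit ball of $\mathbb R^k$, with $0\le\psi\le\psi(0)=1$. Scaling gives $\|\psi(\cdot/h)\|_{\mathcal H}\le Ch^{-\nu}$. For a small constant $c_2\le1/4$, the function

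$$f_1(x)=f_0(x)+c_2h^\nu\psi\big(A(x-p)/h\big)$$

therefore belongs to $\mathcal F$. Under $f_1$, each point outside the cell $\{|A(x-p)|<h\}$ has regret at least $c_2h^\nu$.

We may assume that the algorithm has regret at most $Th^\nu$ under $f_0$. By (9), some cell then receives at most $2T/N$ queries in expectation under $f_0$. For that cell, the relative entropy from the history under $f_0$ to the history under $f_1$ is at most $c_2^2$. Their total variation distance is thus at most $1/4$. Under $f_1$, the expected fraction of queries in the cell is at most $2/N+1/4\le1/2$, which proves the first claim.

If $f_0=0$, choose the cell so that, under $f_0$, its expected fraction of queries plus its probability of containing $\hat x$ is at most $2/N$. The same argument applies. $\square$

In particular, if (9) holds with $N\ge ch^{-s}$ for all small $h$, we obtain the rate $ce_s(T)$ for all large $T$.

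### B.3 Proof of Theorem 4

For (a), it remains to prove $\dim_SD\ge k$. Apply Lemma 12 with $f_0=0$, a fixed $A$, and $p$ uniform in $B(0,r)$. Then $N\ge ch^{-k}$.

For (b), put $b=|y|^2-v$ and

$$b_j=\max_{a\in2^{-j}\mathbb Z^n}\big(2\langle a,y\rangle-|a|^2-v\big)=b-\operatorname{dist}(y,2^{-j}\mathbb Z^n)^2.$$

Thus $b-n4^{-j}/4\le b_j\le b$. Within the cube, $D^\circ$ is the set $\{\xi\ge\phi\}$, where $\phi=\sup_j2^{-j(n-2)}(b_j)_+$.

*The body is nearly polyhedral.* Let $\phi_J$ be the same supremum over $j\le J$. The bounds on $b_j$ give

$$\phi_J\le\phi\le\phi_J+n2^{-Jn}.$$

Choose the least $J$ with $n2^{-Jn}\le\tau$. The polytope $P=\{x\in[-1,1]^d:\xi\ge\phi_J+\tau\}$ satisfies $D^\circ_\tau\subset P\subset D^\circ$.

Divide the $y$-coordinates into $O(2^{Jn})=O(1/\tau)$ grid cubes of side $2^{-J-1}$. Over each cube, every $b_j$ with $j\le J$ is affine. The corresponding piece of $P$ has $O(J)$ facets, so it can be triangulated into $J^{O(1)}$ simplices. This gives the required covering.

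*The cost of leaving the floor.* If $b\le0$, then $\phi=0$. If $b>0$, take the least $j\ge0$ with $n4^{-j}\le2b$. Then $b_j\ge b/2$ and $4^{-j}\ge cb$. Hence

$$\xi\ge c\,b_+^{n/2}\quad\text{on }D^\circ.\tag{10}$$

*The hard instances.* Let $f_0=-c\xi$. Draw $a$ uniformly from the unit ball of $\mathbb R^n$ and, independently, $z_0$ uniformly from $[-1,1]^{k-2}$. Put $p=(a,|a|^2,z_0,0)\in D^\circ$.

The rows of $A$ are the $\xi$-direction, the $k-2$ coordinate directions of $z$, and the unit vector along $(2a,-1,0,0)$. A small linear function times a fixed smooth cutoff serves as $g_0$. The last coordinate of $A(x-p)$ is

$$\frac{b-|y-a|^2}{\sqrt{1+4|a|^2}}.$$

So $|A(x-p)|<h$ requires $|z-z_0|<h$ and $\big|b-|y-a|^2\big|<3h$. Bounding the volume of this shell in $a$ and using (10), we get

$$\mathbb P\big(|A(x-p)|<h\big)\le Ch^{k-1}(b_++h)^{n/2-1}\le Ch^{k-1}\big(h^{n/2-1}+\xi^{1-2/n}\big).$$

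Finally, $\xi^{1-2/n}\le h^{\nu(1-2/n)}(1+h^{-\nu}\xi)$. Thus (9) holds with $N=ch^{-s^\circ}$. $\square$

### B.4 Proof of Theorem 5

(a) Take $h$-nets $X$ of $D$ and $\mathcal A$ of the admissible matrices, each of size at most $h^{-C}$. Consider the finite game in which a searcher picks $x\in X$, a hider picks $(A,p)\in\mathcal A\times X$, and the searcher wins if $|A(x-p)|\le2h$. Let its value be $1/N$.

The hider's optimal strategy satisfies (9) with $f_0=0$. If $S_T=O(e_s(T))$, Lemma 12 with $T=\lfloor Nh^{-2\nu}\rfloor$ therefore forces $N=O(h^{-s})$.

By a union bound, some set of $O(NL)$ draws from the searcher's optimal strategy wins against every pair. For each $f\in\mathcal F$, with matrix $A$ and maximizer $x^*$, this set contains a point with $|A(x-x^*)|\le Ch$. By Lemma 7, that point has regret $O^*(h^\nu)$.

With $K$ arms, bounded means and Gaussian noise, regret $O(\sqrt{KT}+K)$ is achievable [20, Chapter 9]. Hence

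$$R_T=O^*\big(Th^\nu+\sqrt{Th^{-s}}+h^{-s}\big).$$

Taking $h=T^{-1/(2\nu+s)}$ gives $\dim_RD\le s$.

(b) Only the lower bound remains, and the exponent $k$ was handled in B.3. Take $f_0=0$, a uniformly random $A$, and $p=A^Tz_0$ for a fixed unit vector $z_0$.

If $|Ax-z_0|<h$, then $|x|>1-h$ and $|Ax/|x|-z_0|<2h$. The vector $Ax/|x|$ has density proportional to $(1-|z|^2)^{n/2-1}$ on the unit ball of $\mathbb R^k$. In polar coordinates, the event thus has probability at most $Ch^{k-1}h^{n/2}$. Apply Lemma 12, noting that $k-1+n/2=(d+k)/2-1$. $\square$

### B.5 Proof of Theorem 6(b)

We use the following consequence of [21, Corollary 1.17]. *There is a dimension $q$ such that, for arbitrarily small $\delta>0$, the cube $[0,1]^q$ contains at least $\delta^{-(q-1/4)}$ points, each with a line through it at distance at least $\delta$ from all the other points.*

Similarly, a packing of the unit sphere in $\mathbb R^{n_1}$ gives $c\delta^{-(n_1-1)/2}$ points whose tangent hyperplanes have the same separation property.

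Put $J=4(\ell+1)$, $k=3+J(q-1)$ and $d=2+Jq+n_1$, with $n_1\ge2$. Form the product of $J$ line configurations and one sphere configuration, and rescale it into the unit ball of $\mathbb R^{d-2}$. For some $h$ comparable to $\delta$, this gives $N_0$ points $y_i$. Each has an affine subspace of dimension $J+n_1-1=d-k$ through it, at distance at least $2h$ from the other points. Also $N_0\le Ch^{-(d-2)}$, by packing.

On the unit circle choose on the order of $1/h$ arcs of length $h$, at mutual distance at least $2h$. Place $N_0$ equally spaced points $\zeta$ on each arc and match them with the $y_i$. This yields $N$ points $p=(\zeta,y_i)\in\mathbb R^d$, with

$$ch^{-(s_*+\ell)}\le N\le Ch^{-(d-1)},$$

because $1+J(q-1/4)+(n_1-1)/2=s_*+\ell$. Their $\zeta$-coordinates are separated by at least $\eta=ch^{d-1}$.

Let $A_p$ have as its kernel the direction space of the subspace through $y_i$, and the two $\zeta$-directions as its first rows. Then $|A_p(p'-p)|\ge2h$ whenever $p'\ne p$.

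Let $D$ be the convex hull of these points and $B(0,1/2)$, and let $f_0=c(|\zeta|^2-1)$. A smooth cutoff again supplies $g_0$. We verify (9) for uniformly random $p$.

If $x$ is within $h$ of one of the points, it lies in at most one cell, so (9) holds. Otherwise write $x=\alpha_0x_0+\sum_p\alpha_pp$ as a convex combination, with $|x_0|\le1/2$. Then every $\alpha_p\le1-h/4$. If $\alpha_0\ge1/2$, we have $1-|\zeta(x)|^2\ge3/8$. If $\alpha_0<1/2$, the variance of the $\zeta$-coordinates under these weights gives

$$1-|\zeta(x)|^2\ge\frac{\eta^2}2\Big(1-\alpha_0^2-\sum_p\alpha_p^2\Big)\ge\frac{\eta^2h}8.$$

In both cases $h^{-\nu}|f_0(x)|\ge ch^{2d-1-\nu}\ge N$, since $\nu\ge3d$ and $h$ is small. So (9) holds everywhere. Lemma 12 with $T=\lfloor ch^{-(2\nu+s_*+\ell)}\rfloor$ completes the proof. $\square$
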